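# The Limit of Disguised Convexity: A Sharp Sparsity Threshold for Bernoulli Low-Rank Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui and Xu analyze unregularized gradient descent for low-rank estimation through a benign regularizer, which leaves the iterates unchanged and makes the objective locally strongly convex. For an $n\times n$ Bernoulli model with order $d$ ones per row, their theory requires $d\gg\log n$. We determine how far $d$ can be lowered. For centered, nondegenerate factors, the disguised convexity persists down to $d\asymp\sqrt{\log n/\log\log n}$ and no further. For a natural class of factors, the threshold is exactly $\sigma_{\min}^{-1}\sqrt{2\log n/\log\log n}$. Above it, the likelihood has one critical orbit near the truth, and gradient descent converges to that orbit linearly. Below it there are several, so no benign regularizer can restore convexity. In rank one, there are $\exp(n^{c})$ local minima just below the threshold. The other conclusions of the theory have different limits. Entrywise accuracy and constant step sizes fail once $d=o(\log n)$, whereas the Frobenius rate $d^{-1/2}$ holds whenever $d\to\infty$.

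## 1 Introduction

Network and recommendation data often take the form of a binary matrix with few ones. A standard model places a low-rank matrix inside a logistic link [3, 9]. We observe independent entries

$$Y_{ij}\sim\mathrm{Bernoulli}(P_{ij}),\qquad \operatorname{logit}P_{ij}=\log(d/n)+u_i^*\cdot v_j^*,\qquad i,j\in[n],$$

where $u_i^*,v_j^*\in\mathbb R^r$ are the rows of $U^*$ and $V^*$. Write $Z=(U,V)$. Up to an additive constant, the negative log-likelihood divided by $d$ is

$$F(Z)=\frac1n\sum_{i,j}\varphi(u_i\cdot v_j)-\frac1d\sum_{i,j}Y_{ij}\,u_i\cdot v_j,\qquad \varphi(x)=\frac nd\log\Big(1+\frac dn e^x\Big).$$

We study the critical points of $F$ and the iteration

$$Z^{t+1}=Z^t-\eta\nabla F(Z^t).\tag{1}$$

The loss is constant on the orbits $Z\cdot G=(UG,VG^{-\top})$, $G\in GL(r)$, so it is never strongly convex. Cui and Xu [2] showed that this can be the only local obstruction. They add a *benign regularizer*, whose gradient vanishes at an aligned representative of each orbit, and obtain a locally strongly convex objective. Their Bernoulli application [2, Example 2 and Appendix A.2] gives a unique aligned local minimizer and linear convergence in Frobenius and row-wise norms. It assumes $d\gg\log n$ and the availability of leave-one-out initializers. They note that this density is within logarithmic factors of the information-theoretic scale $d\asymp1$. We ask what happens in that gap.

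Earlier work on such likelihoods gives error bounds for projected gradient descent [9], inference for constrained maximum likelihood [7], links between algorithms and likelihood maximizers [11], and a local Polyak–Łojasiewicz inequality [12]. To our knowledge, none locates the density at which uniqueness or convexity fails. The scale $\sqrt{\log n/\log\log n}$ is known in spectral graph theory, where it marks the point at which high-degree vertices take over the extreme adjacency eigenvalues [5, 1]. We use the norm estimates of [1, 6]. These do not determine the likelihood landscape, because the fitted rows become unbounded and the curvature depends on them.

We prove three things.

1. **The threshold for convexity.** Disguised convexity holds above a density of order $\sqrt{\log n/\log\log n}$ and fails below one of the same order (Theorems 2 and 3). The constants match for a class of models of every rank (Example 1). The failure consists of distinct critical orbits, so it does not depend on the regularizer or the alignment.

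2. **Accuracy without convexity.** For every diverging $d$, all critical points near the truth have error $O(d^{-1/2})$, and (1) reaches this error (Theorem 1). The algorithm uses no trimming or projection, and no leave-one-out initializers are assumed.

3. **Where the logarithm is needed.** When $d=o(\log n)$, the local likelihood maximizer has diverging entrywise error and is unstable under (1) for every fixed step size (Theorem 4).

Section 2 contains the positive results, Section 3 the lower bounds, and Section 4 closing remarks. All proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{2\to\infty}$ for the operator norm, the Frobenius norm and the largest row norm. The pair $Z$ is viewed as a $2n\times r$ matrix. Put

$$\operatorname{dist}(Z,Z')=n^{-1/2}\inf_{G}\|Z\cdot G-Z'\|_F,\qquad \ell_n=\sqrt{2\log n/\log\log n},$$

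$$\mathcal B(\epsilon)=\{Z:\|Z-Z^*\|_F\le\epsilon\sqrt n\},\qquad \mathcal D(\epsilon)=\{Z:\operatorname{dist}(Z,Z^*)<\epsilon\}.$$

Up to normalization, $\mathcal D(\epsilon)$ is the $\ell_2$ neighborhood of [2]. A *critical orbit* is an orbit on which $\nabla F=0$. "With high probability" (w.h.p.) means with probability tending to one. Constants $c,C>0$ do not depend on $n$ or $d$ and may change between lines.

## 2 Guarantees below the Logarithmic Density

### 2.1 A Warm-up with a Single Hub

This subsection is heuristic. View $Y$ as a bipartite graph and take $r=1$. Suppose that row $i$ has $D$ neighbors, that the fitted values on this star are near zero, and that the loss has curvature $\sigma$ in each of these coordinates. The quadratic part of $F$ on the star is

$$\frac\sigma2\Big(u_i^2+\sum_{j\sim i}v_j^2\Big)-\frac{u_i}d\sum_{j\sim i}v_j .$$

It is indefinite when $D>\sigma^2d^2$. The growth of $\varphi$ then creates one well for each sign of $u_i$. A row has degree $D\asymp d^2$ with probability $\exp\{-(1+o(1))D\log d\}$, and prescribing the types of its neighbors costs only a further factor $e^{-O(D)}$. Such hubs should therefore exist when $\sigma^2d^2\log d<\log n$, that is, when $d<\ell_n/\sigma$.

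A proof must show that the wells survive their interaction with the rest of the graph, and that nothing else breaks convexity earlier.

### 2.2 The Sparse Model

The following is assumed throughout.

**Assumption 1.** The rank $r$ is fixed, $d\to\infty$, and $d\le n^{1/3}$. The factors are deterministic, with $\|Z^*\|_{2\to\infty}\le K$ for a constant $K\ge1$, and they are balanced: $U^{*\top}U^*=V^{*\top}V^*=n\Sigma_n$. The empirical laws of $(u_i^*)$ and $(v_j^*)$ converge weakly to laws $\mu$ and $\nu$. Both have mean zero and give no mass to any hyperplane through the origin.

**Remark 1.** Balancing is the normalization of [2]. Centering is usual in latent space models [9], but here it is a real restriction. It makes the loss push back on a large row in every direction.

Let $\Sigma=\lim\Sigma_n$ and $\sigma_{\min}=\lambda_{\min}(\Sigma)>0$. The limiting curvatures at a column and at a row are

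$$H_\mu(v)=\int e^{u\cdot v}uu^\top d\mu(u),\qquad H_\nu(u)=\int e^{u\cdot v}vv^\top d\nu(v).$$

Call an open set $\Omega\subset\mathbb R^r$ *admissible* if $\nu\{v\in\Omega:\theta\cdot v>0\}>0$ for every unit vector $\theta$. Define

$$\underline\sigma=\inf_{z\in\mathbb R^r}\min\{\lambda_{\min}H_\mu(z),\lambda_{\min}H_\nu(z)\},\qquad \bar\sigma^2=\|\Sigma\|\inf_{\Omega}\sup_{v\in\Omega}\|H_\mu(v)\|,$$

where $\Omega$ ranges over bounded admissible sets. Then $0<\underline\sigma\le\bar\sigma<\infty$; positivity is checked in the proof of Lemma 2.

We use the quadratic benign regularizer from [2, Appendix F.3]:

$$p(Z)=\frac1{2n}\|U^{*\top}U-V^\top V^*\|_F^2,\qquad h=F+p .$$

A point is *aligned* if $p(Z)=0$. At such points $\nabla h=\nabla F$.

**Theorem 1 (Every Diverging Density).** There are constants $\epsilon_0,c,C$ such that the following hold w.h.p.

***Critical points.*** The set $\mathcal D(\epsilon_0)$ contains a critical orbit, and each critical orbit in it lies in $\mathcal D(C/\sqrt d)$.

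***$\ell_2$-error contraction.*** Let $0<\eta\le\eta_n:=\min\{(\log n)^{-C},e^{d-C(\log\log n)^2}\}$. For every $Z^0$ with $\|Z^0\|_{2\to\infty}\le2K$ and $Z^0Q\in\mathcal B(\epsilon_0)$ for some orthogonal $Q$,

$$\operatorname{dist}(Z^t,Z^*)^2\le C(1-c\eta)^t+C/d\qquad\text{for all }t\ge0 .$$

The initializer may depend on the data in any way, and the number of iterations is unrestricted. We have not optimized $\eta_n$. Theorem 4 shows that a constant step is unstable when $d=o(\log n)$.

**Theorem 2 (Above the Threshold).** Fix $\delta>0$ and suppose $d\ge(1+\delta)\ell_n/\underline\sigma$. Then the following hold w.h.p.

***Uniqueness and convexity.*** The set $\mathcal D(\epsilon_0)$ contains exactly one critical orbit. This orbit has an aligned representative $\hat Z$, and $h$ is $c_\delta$-strongly convex on a convex set whose interior contains $Z^*$ and $\hat Z$.

***Linear convergence.*** The iterates of Theorem 1 satisfy $\operatorname{dist}(Z^t,\hat Z)^2\le C_\delta(1-c_\delta\eta)^t$ for all $t\ge 0$.

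The convex set depends on the graph. It allows a row to be large only when its vertex is close to a vertex of high degree.

## 3 Lower Bounds

Our main result shows that the density in Theorem 2 cannot be lowered in order.

**Theorem 3 (Below the Threshold).** Fix $\delta\in(0,1)$ and suppose $d\le(1-\delta)\ell_n/\bar\sigma$. Then the following hold w.h.p.

***Any rank.*** The set $\mathcal D(C/\sqrt d)$ contains at least two critical orbits.

***Rank one.*** If $r=1$, it contains at least $\exp(d^{\,c_\delta d^2})$ orbits of local minimizers. When $d\asymp\ell_n$, this number is at least $\exp(n^{c})$.

This excludes every benign regularizer. Suppose that $\nabla\tilde p$ vanishes at one chosen representative of each orbit in $\mathcal D(C/\sqrt d)$. Then $F+\tilde p$ has two critical points among those representatives, so it is not strictly convex on any convex set containing them. A smooth change of coordinates does not help. Moreover, critical points are fixed by (1), so no step size makes this neighborhood contract to a single orbit.

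Two other conclusions of [2] fail much earlier.

**Theorem 4 (The Logarithmic Barrier).** Suppose $d=o(\log n)$. Let $\hat Z$ minimize $F$ over $\mathcal D(\epsilon_0)$; a minimizer exists w.h.p. Then, in probability,

$$\max_{i,j}|\hat u_i\cdot\hat v_j-u_i^*\cdot v_j^*|\to\infty,\qquad \inf_{G}\lambda_{\max}\big(\nabla^2F(\hat Z\cdot G)\big)\to\infty .$$

In particular, for any fixed $\eta>0$, w.h.p. every point of this orbit is a linearly unstable fixed point of (1).

The constants in Theorems 2 and 3 are easy to compute in two cases.

**Example 1 (An exact threshold).** Let $\mu$ and $\nu$ be symmetric under $z\mapsto-z$, with $0\in\operatorname{supp}\nu$. Then

$$H_\mu(v)=\int\cosh(u\cdot v)\,uu^\top d\mu(u)\succeq\Sigma,$$

with equality at $v=0$, and likewise for $H_\nu$. Every open ball around the origin is admissible. Hence $\underline\sigma=\sigma_{\min}$ and $\bar\sigma=\|\Sigma\|$. If $\Sigma$ is a multiple of the identity, as it always is in rank one, the two theorems meet at

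$$d_c=\frac1{\sigma_{\min}}\sqrt{\frac{2\log n}{\log\log n}} .$$

For the uniform law on $[-1,1]$, this gives $d_c=3\ell_n$.

**Example 2 (Two communities).** Let $r=1$, and let $\mu=\nu$ be uniform on $\{-a,a\}$. This is a bipartite block model, with $\underline\sigma=a^2$ and $\bar\sigma=a^2\sqrt{\cosh(a^2)}$. The transition is located up to the factor $\sqrt{\cosh(a^2)}$.

## 4 Conclusion

For centered factors, the Bernoulli theory of [2] has three separate limits. Entrywise accuracy and constant steps need $d$ of order at least $\log n$. Disguised convexity lasts until $d\asymp\sqrt{\log n/\log\log n}$. Frobenius accuracy holds for all diverging $d$, so there is a range in which gradient descent succeeds although no benign regularizer can explain why. We have not determined the exact constant when $\underline\sigma<\bar\sigma$. In rank above one, we prove that there are several critical orbits but do not count local minima. The threshold is asymptotic, and our estimates approach it very slowly.

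## Appendix A. Preliminaries

We first build a graph-dependent region that confines both the critical points and the iterates. Appendix B studies the loss on this region, and Appendix C constructs the hubs. The lemmas stated here are proved in Appendix D. All claims are for sufficiently large $n$.

Index the vertices of the bipartite graph by $k\in[2n]$. Vertex $k$ has row $z_k$, neighborhood $N(k)$ and degree $D_k$. With $\sum_l$ running over the side opposite to $k$,

$$\nabla_kF=\frac1n\sum_l\varphi'(z_k\cdot z_l)z_l-\frac1d\sum_{l\in N(k)}z_l,\qquad H_k:=\nabla^2_{kk}F=\frac1n\sum_l\varphi''(z_k\cdot z_l)z_lz_l^\top .$$

The functions $\varphi,\varphi',\varphi''$ take values in $(0,e^x]$ and equal $(1+o(1))e^x$ uniformly for $x\le(\log\log n)^3$. Also $\varphi'(x)\ge\frac12\min\{e^x,n/d\}$. On $\mathcal B(\epsilon)$ we have $|\nabla_kp|\le2K^2\epsilon$. With $\Lambda=e^{K^2+2}$, Chernoff's bound gives

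$$\mathbb P(D_k\ge t)\le(\Lambda d/(et))^t\le e^{-t}\qquad(t\ge\Lambda d).\tag{2}$$

**Lemma 1 (Alignment).** Let $\epsilon$ be small. There is a continuous map $G:\mathcal B(\epsilon)\to GL(r)$, equal to $I_r$ at aligned points, such that $Z^\natural=Z\cdot G(Z)$ is aligned and $\|G(Z)-I_r\|\le C\|Z-Z^*\|_F/\sqrt n$. Each orbit has at most one aligned point in $\mathcal B(\epsilon)$. Every critical point of $h$ in $\mathcal B(\epsilon)$ is aligned, and every interior local minimizer of $h$ is a local minimizer of $F$.

**Lemma 2 (Spread).** For each admissible $\Omega$ there is $c>0$ with the following property. For all $Z\in\mathcal B(c)$ and all unit vectors $\theta,\theta'$, at least $cn$ columns satisfy

$$v_j\in\Omega,\qquad\theta\cdot v_j\ge c,\qquad|\theta'\cdot v_j|\ge c .$$

For $\Omega=\mathbb R^r$ the same holds for the rows. We write $c_1$ for a constant that works for both sides in this case.

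Let $\rho_k$ be the least nonnegative integer with $D_k\le2\Lambda de^{\rho_k}$. For a constant $M\ge 1$ to be chosen in Lemma 4, define

$$s_k=\max_l\{\rho_l-\operatorname{dist}_Y(k,l)\},\qquad R_k=M(1+s_k),\qquad\omega_k=e^{3R_k^2},$$

where $\operatorname{dist}_Y$ is graph distance and the maximum is over all vertices. Thus

$$D_k\le2\Lambda de^{s_k},\qquad R_l\le2R_k\quad(l\in N(k)).\tag{3}$$

Put $\|Z\|_R=\max_k|z_k|/R_k$, and define the compact convex set

$$\mathcal K(\epsilon)=\{Z\in\mathcal B(\epsilon):\|Z\|_R\le2\}.$$

Let $W=\{k:s_k>0\}$, and let $S$ consist of $W$ and its neighbors. For a vertex set $T$, obtain $Y^{-T}$ from $Y$ by deleting all edges that meet $T$.

**Lemma 3 (The graph).** For each fixed $M$, the following hold on an event $\mathcal E$ of probability $1-o(1)$.

(a) $\max_ke^{s_k}\le\log n$ and $\sum_{k\in W}\omega_k^2\le ne^{-d}$.

(b) $\|Y^{-T}-P\|\le C(\sqrt d+\max_{k\notin T}\sqrt{D_k})$ for every $T\subset W$. In particular, $\|Y^{-W}-P\|\le C\sqrt d$.

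(c) If $d\ge(1+\delta)\ell_n/\underline\sigma$, then $\|Y-P\|\le\underline\sigma d/(1+\delta/2)$.

From now on, deterministic statements are made on $\mathcal E$. Part (a) and (3) give $|S|\le Cnde^{-d}$. Since $R_k=M$ outside $W$,

$$\sum_k\omega_k^2\le Cn,\qquad\sum_{k\in S}\omega_k^2=o(n).\tag{4}$$

If $\|Z\|_R\le2$, then $|z_k\cdot z_l|\le2R_k^2+2R_l^2$. Together with (3), this gives

$$e^{|z_k\cdot z_l|}R_k^2R_l^2\le C\omega_k\omega_l,\qquad D_kR_k^2/d\le C\omega_k.\tag{5}$$

**Lemma 4 (Confinement).** There is a constant $M\ge4K$ with the following property. Let $\epsilon\le\min\{c_1,1/(2K^2)\}$, $Z\in\mathcal B(\epsilon)$ and $f\in\{F,h\}$. Then

$$|z_k|\ge\tfrac12R_k\max\{1,\|Z\|_R\}\quad\Longrightarrow\quad z_k\cdot\nabla_kf\ge|z_k| .$$

In particular, if $z_k\cdot\nabla_kf\le0$ whenever $|z_k|>K$, then $\|Z\|_R<1/2$.

Write $\bar h=\mathbb Eh$, so that $h=\bar h-d^{-1}\langle Y-P,UV^\top\rangle$ and $\nabla\bar h(Z^*)=0$. For a direction $\Xi=(A,B)$, let $\Xi_S$ be its restriction to the rows indexed by $S$.

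**Lemma 5 (Curvature).** There is $c_2\in(0,\underline\sigma/2]$ with the following property. For each $\gamma\in(0,\underline\sigma/2]$ there is $\epsilon>0$ such that, on $\mathcal K(\epsilon)$,

$$\nabla^2\bar h[\Xi,\Xi]\ge(\underline\sigma-\gamma)\|\Xi_S\|_F^2+c_2\|\Xi_{S^c}\|_F^2,\tag{6}$$

$$\lambda_{\min}(H_k)\ge\tfrac12c_1^3e^{c_1|z_k|},\tag{7}$$

$$\|\nabla^2F\|+\max_k|\nabla_kF|\le L_n:=(\log n)^C+e^{C(\log\log n)^2-d}.\tag{8}$$

Fix $\epsilon_1$ small enough for Lemmas 1 and 4, and for Lemma 5 with $\gamma=\underline\sigma/2$. Write $\mathcal B=\mathcal B(\epsilon_1)$ and $\mathcal K=\mathcal K(\epsilon_1)$. Then $\bar h$ is $c_2$-strongly convex on $\mathcal K$.

**Lemma 6 (Growth).** For $Z\in\mathcal K$ and $E=Z-Z^*$,

$$\tfrac{c_2}4\|E\|_F^2-Cn/d\le h(Z)-h(Z^*)\le C\|E\|_F^2+Cn/d,\tag{9}$$

$$h(Z)-h(Z^*)\le\langle\nabla h(Z),E\rangle-\tfrac{c_2}4\|E\|_F^2+Cn/d.\tag{10}$$

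Consequently,

$$\langle\nabla h(Z),E\rangle\ge\tfrac{c_2}2\|E\|_F^2-Cn/d.\tag{11}$$

## Appendix B. Proofs of the Guarantees

### B.1 Proof of Theorem 1

Choose $\epsilon_2\le\epsilon_1/2$ so that, for every $Z\in\mathcal B(2\epsilon_2)$, the singular values of $G(Z)$ lie in $[1/2,2]$ and $Z^\natural\in\mathcal B$. We take $\epsilon_0$ to be a small multiple of $\epsilon_2$.

*Step 1: critical points.* A critical point of $h$ in $\mathcal B$ belongs to $\mathcal K$ by Lemma 4, and then to $\mathcal B(C/\sqrt d)$ by (11). By Lemma 1, these points correspond bijectively to the critical orbits in $\mathcal D(\epsilon_0)$.

Let $Z$ minimize $h$ over $\mathcal B$. If $|z_k|>K$, shrinking $z_k$ slightly toward zero moves it closer to $z_k^*$. This move is feasible, so $z_k\cdot\nabla_kh\le0$. Lemma 4 gives $\|Z\|_R<1/2$, and (9) gives $Z\in\mathcal B(C/\sqrt d)$. Thus $Z$ is interior, critical and aligned. It also minimizes $F$ over $\mathcal D(\epsilon_0)$, because every orbit there has an aligned point in $\mathcal B$.

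*Step 2: the iterates stay confined.* Choose the constant in $\eta_n$ so that $\eta_nL_n^2\to0$. We show by induction that $\|Z^t\|_R\le1$ and $Z^tQ_t\in\mathcal B(\epsilon_2)$ for some orthogonal $Q_t$. This holds at $t=0$. The iteration commutes with orthogonal transformations, so we may assume $Q_t=I_r$.

If $|z_k^t|\ge R_k/2$, Lemma 4 and (8) give

$$|z_k^{t+1}|^2\le|z_k^t|^2-2\eta|z_k^t|+\eta^2L_n^2\le|z_k^t|^2 .$$

Otherwise $|z_k^{t+1}|\le R_k/2+\eta L_n\le R_k$. Hence $\|Z^{t+1}\|_R\le1$. The step has length $o(\sqrt n)$, so $Z^{t+1}\in\mathcal B(2\epsilon_2)$. By (8),

$$F(Z^{t+1})\le F(Z^t)-\tfrac\eta2\|\nabla F(Z^t)\|_F^2.\tag{12}$$

The aligned point $\tilde Z^{t+1}=(Z^{t+1})^\natural$ lies in $\mathcal K$. Sum (12) over time and apply (9) at $Z^0Q$ and at $\tilde Z^{t+1}$. This yields

$$\|\tilde Z^{t+1}-Z^*\|_F^2+\eta\sum_{s\le t}\|\nabla F(Z^s)\|_F^2\le C\epsilon_0^2n.\tag{13}$$

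We next use approximate conservation of $\Gamma=U^\top U-V^\top V$, as in [4]. Since $U^\top\nabla_UF=(\nabla_VF)^\top V$, a step changes $\Gamma$ by at most $\eta^2\|\nabla F\|_F^2$ in norm. Thus (13) gives $\|\Gamma(Z^{t+1})\|\le C\epsilon_0n$.

Write $Z^{t+1}=\tilde Z^{t+1}\cdot G$ and $\Pi=GG^\top$. The singular values of $G$ lie in $[1/2,2]$, so (13) implies

$$G^\top\Sigma_nG-G^{-1}\Sigma_nG^{-\top}=O(\epsilon_0).$$

It follows that $(\Sigma_n^{1/2}\Pi\Sigma_n^{1/2})^2=\Sigma_n^2+O(\epsilon_0)$. Taking positive square roots gives $\Pi=I_r+O(\epsilon_0)$. By polar decomposition, $Z^{t+1}Q_{t+1}\in\mathcal B(C\epsilon_0)$ for some orthogonal $Q_{t+1}$. Choosing $C\epsilon_0\le\epsilon_2$ completes the induction.

*Step 3: contraction.* Set $\tilde Z^0=(Z^0Q)^\natural$. For all $t$,

$$\|\nabla h(\tilde Z^t)\|_F=\|\nabla F(\tilde Z^t)\|_F\le2\|\nabla F(Z^t)\|_F .$$

By (10), the quantity $g_t=F(Z^t)-F(Z^*)-Cn/d$ satisfies $g_t\le4\|\nabla F(Z^t)\|_F^2/c_2$. Then (12) gives $g_{t+1}\le(1-c_2\eta/8)g_t$. Using (9),

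$$n^{-1}\|\tilde Z^t-Z^*\|_F^2\le C(1-c\eta)^t+C/d.\tag{14}$$

This proves the theorem. ∎

### B.2 Proof of Theorem 2

*Step 1: convexity.* Every edge of $Y-Y^{-W}$ has both endpoints in $S$. By Lemma 3, this matrix has norm at most $\underline\sigma d/(1+\delta/2)+C\sqrt d$. Therefore

$$\frac2d|\langle Y-P,AB^\top\rangle|\le\frac{\underline\sigma}{1+\delta/2}\|\Xi_S\|_F^2+\frac C{\sqrt d}\|\Xi\|_F^2 .$$

Apply (6) with $\gamma$ small in terms of $\delta$. It follows that $h$ is $c_\delta$-strongly convex on $\mathcal K(\epsilon_\delta)$ for some $\epsilon_\delta\le\epsilon_1$. By Step 1 of B.1 and Lemma 4, all critical points of $h$ in $\mathcal B$ are interior to this set. Hence there is exactly one, which we call $\hat Z$.

*Step 2: convergence.* By (14), $\tilde Z^t\in\mathcal K(\epsilon_\delta)$ for all $t\ge C_\delta/\eta$. For these $t$, strong convexity gives

$$\tfrac{c_\delta}2\|\tilde Z^t-\hat Z\|_F^2\le F(Z^t)-F(\hat Z)\le\tfrac2{c_\delta}\|\nabla F(Z^t)\|_F^2 .$$

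By (12), the middle term contracts by the factor $1-c_\delta\eta/4$. It starts at $O(n)$, and the earlier iterates are covered by enlarging $C_\delta$. ∎

## Appendix C. Proofs of the Lower Bounds

Setting $u_i=0$ removes row $i$ of the data from the loss. A minimizer under this constraint is therefore a leave-one-out point, in the spirit of [8], even when minimizers are not unique. We find rows whose neighborhoods have a prescribed shape relative to these points. We then show that releasing such a row lowers the loss in every direction.

### C.1 Constrained Minimizers and Hubs

Choose a constant $\gamma_0>0$ and put $T=\{k:D_k>\gamma_0d^2\}$, so that $T\subset W$. By Lemma 3(b), we may take $\gamma_0$ small enough that $\|Y^{-T}-P\|\le c_2d/2$.

Let $I$ be a fixed set of at most $n/d$ rows. A *pattern* $\mathcal C$ assigns a closed convex cone $\mathcal C_i\subset\mathbb R^r$ to each $i\in I$. Row $i$ is *pinned* if $\mathcal C_i=\{0\}$ and *free* if $\mathcal C_i=\mathbb R^r$. Let $Z^{\mathcal C}$ be the lexicographically first minimizer of $h$ over

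$$\{Z\in\mathcal B:u_i\in\mathcal C_i\text{ for all }i\in I\}.$$

This set does not depend on the data. If row $i$ is pinned, $Z^{\mathcal C}$ is thus a function of the other rows of $Y$.

**Lemma 7.** On $\mathcal E$, every pattern satisfies $\|Z^{\mathcal C}\|_R<1/2$, $Z^{\mathcal C}\in\mathcal B(C/\sqrt d)$ and $\nabla_Vh(Z^{\mathcal C})=0$. Any two patterns satisfy

$$\|Z^{\mathcal C}-Z^{\mathcal C'}\|_F^2\le C\sqrt{n(|I|+|T|)} .$$

*Proof.* Shrinking a row preserves its cone, so Step 1 of B.1 again gives $\|Z^{\mathcal C}\|_R<1/2$. The truth with the rows in $I$ set to zero is feasible and lies in $\mathcal B(K/\sqrt d)$. Comparing with it in (9) gives $Z^{\mathcal C}\in\mathcal B(C/\sqrt d)$. The ball constraint is therefore inactive, and $\nabla_Vh=0$.

Put $\Delta=\sum_{k\in I\cup T}\omega_k$. By (4) and Cauchy–Schwarz, $\Delta\le C\sqrt{n(|I|+|T|)}$. Take a minimizer of $h$ on $\mathcal B$ and set its rows in $I$ to zero. The result is feasible for every pattern, and by (3)–(5) its value has increased by at most $C\Delta$. Hence $h(Z^{\mathcal C})\le\min_{\mathcal K}h+C\Delta$.

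The function $h'=\bar h-d^{-1}\langle Y^{-T}-P,UV^\top\rangle$ is $c_2/2$-strongly convex on $\mathcal K$. By (3) and (5), $|h-h'|\le C\Delta$ there. So every $Z^{\mathcal C}$ minimizes $h'$ on $\mathcal K$ up to $C\Delta$. Strong convexity at the midpoint of two such points gives the claim. ∎

Let an integer $D=D_n\ge d$ and a number $\zeta=\zeta_n\in(0,1)$ satisfy

$$\zeta\ge d^{-\gamma_0d^2/2},\qquad D=o(\log(1/\zeta)),\qquad n\zeta^2(d/D)^D\ge1.\tag{15}$$

Let $I$ be the first $\lfloor\zeta n\rfloor$ rows, and put $m=\lceil\zeta^{-1/4}\rceil$. Let $Z^\circ$ be the minimizer with all of $I$ pinned.

Let $\mathcal A$ be a family of $D$-element sets of columns, determined by $Z^\circ$. Assume that $|\mathcal A|\ge(cn)^D/D!$ whenever $Z^\circ\in\mathcal B(C/\sqrt d)$. Call $i\in I$ a *hub* if $N(i)\in\mathcal A$, and let $i_1<i_2<\cdots$ be the hubs. A pattern $\mathcal C$ *disturbs* hub $i$ if $|v_j^{\mathcal C}-v_j^\circ|>d^{-2}$ for some $j\in N(i)$.

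**Lemma 8.** There is an event $\mathcal E'\subset\mathcal E$ of probability $1-o(1)$ on which there are at least $m$ hubs, and which has the following property. If $a\in[m]$ and $\mathcal C$ is a pattern that is determined by $(i_1,\dots,i_m)$ and pins $i_a$, then

$$\mathbb P(\mathcal E'\text{ holds and }\mathcal C\text{ disturbs }i_a)\le\zeta^{1/3}.$$

*Proof.* Condition on the rows of $Y$ outside $I$. They determine $Z^\circ$, and by Lemma 7 we may assume $Z^\circ\in\mathcal B(C/\sqrt d)$. For $i\in I$ and any $D$-element set $J$,

$$e^{-CD}(d/n)^D\le\mathbb P(N(i)=J)\le e^{CD}(d/n)^D.\tag{16}$$

The rows of $I$ are therefore hubs independently, each with probability at least $e^{-CD}(d/D)^D$. By (15), the expected number of hubs is at least $\frac12e^{-CD}\zeta^{-1}\ge\zeta^{-1/2}$. So there are at least $m$ hubs w.h.p.

By (2), $\mathbb E|T|\le2n(C/d)^{\gamma_0d^2}=o(\zeta n)$. Let $\mathcal E'$ be the event that $\mathcal E$ holds, $|T|\le\zeta n$, and there are at least $m$ hubs. On $\mathcal E'$, Lemma 7 shows that $X=\{j:|v_j^{\mathcal C}-v_j^\circ|>d^{-2}\}$ satisfies

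$$|X|\le Cd^4\zeta^{1/2}n.\tag{17}$$

Now condition further on the set of hubs and on all rows except $i_a$. This fixes $\mathcal C$ and $X$. The law of $N(i_a)$ is its original law conditioned to lie in $\mathcal A$. At most $|X|n^{D-1}/(D-1)!$ sets of size $D$ meet $X$. By (16) and the lower bound on $|\mathcal A|$, the conditional probability of meeting $X$ is at most $e^{CD}|X|/n$. When (17) holds, this is at most $\zeta^{1/3}$, because $d\le D=o(\log(1/\zeta))$. ∎

We also need a law of large numbers. For $Z\in\mathcal K\cap\mathcal B(C/\sqrt d)$, uniformly over bounded $v$ and $w$,

$$\frac1n\sum_i\varphi''(u_i\cdot v)u_iu_i^\top=H_\mu(v)+o(1),\qquad\frac1n\sum_j\varphi(w\cdot v_j)=\int e^{w\cdot v'}d\nu(v')+o(1).\tag{18}$$

Indeed, the indices in $W$ contribute $O(e^{-d})$ by Lemma 3(a). The other rows are bounded by $2M$, so replacing them by the true rows costs $O(d^{-1/2})$. Weak convergence then gives (18).

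### C.2 Proof of Theorem 3

*Step 1: parameters.* Put $\tau=(1+\delta)\bar\sigma^2$. Choose a bounded admissible $\Omega$ such that $\beta=\sup_\Omega\|H_\mu\|$ satisfies $\beta\|\Sigma\|<\tau$. Set

$$D=\lceil\tau d^2\rceil,\qquad\kappa=\min\{\gamma_0/2,\delta\tau/4\},\qquad\zeta=d^{-\kappa d^2}.$$

The first two conditions in (15) are immediate. Since $\log d\le\frac12\log\log n$, we have

$$\tau d^2\log d\le(1+\delta)(1-\delta)^2\log n\le(1-\delta)\log n.$$

The third condition follows from

$$D\log(D/d)+2\log(1/\zeta)\le(1+o(1))(1+\delta/2)(1-\delta)\log n<\log n .$$

*Step 2: balanced neighborhoods.* Let $\mathcal A$ consist of the $D$-element sets $J$ such that $v_j^\circ\in\Omega$ for all $j\in J$ and $|\sum_{j\in J}v_j^\circ|\le C_0$, where $C_0$ is a large constant.

To count these sets, choose the columns one at a time, and let $y$ be the current sum. By Lemma 2, at least $cn-D\ge cn/2$ unused columns have $v_j^\circ\in\Omega$ and $y\cdot v_j^\circ\le-c|y|$. For each of them,

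$$|y+v_j^\circ|^2\le|y|^2-2c|y|+C.$$

The sum therefore stays bounded by a constant, which we take as $C_0$. Thus $|\mathcal A|\ge(cn/2)^D/D!$, and Lemma 8 applies.

*Step 3: releasing a hub lowers the loss.* Suppose that $\mathcal C$ pins hub $i$ and does not disturb it. Write $Z=Z^{\mathcal C}$. Then each $v_j$ with $j\in N(i)$ is within $d^{-2}$ of $\Omega$, and $|\sum_{j\in N(i)}v_j|\le C$.

For $|w|\le1$, define $Z(w)$ by two moves. First add $b=w/(\beta d)$ to every $v_j$ with $j\in N(i)$. Then replace $u_i=0$ by $w$. By Lemma 7, $Z(w)\in\mathcal K\cap\mathcal B(C/\sqrt d)$.

The first move has no first-order cost, because $\nabla_Vh(Z)=0$. For fixed $U$, the function $F$ is a sum over columns. By (18), the move therefore increases $h$ by at most

$$\tfrac D2(\beta+o(1))|b|^2+CD^2|b|^2/n=\frac{\tau|w|^2}{2\beta}+o(1),$$

where the second term comes from $p$. The second move changes $p$ by $o(1)$. It changes $F$ by

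$$\int e^{w\cdot v}d\nu(v)-1-\frac1d\,w\cdot\sum_{j\in N(i)}(v_j+b)+o(1)\le\frac{\|\Sigma\|}2|w|^2+C|w|^3-\frac{\tau|w|^2}\beta+o(1),$$

since $\nu$ has mean zero. Adding the two costs,

$$h(Z(w))-h(Z)\le-\tfrac12(\tau/\beta-\|\Sigma\|)|w|^2+C|w|^3+o(1).$$

Hence there is a constant $s\in(0,1)$ such that

$$h(Z(w))<h(Z)\qquad\text{whenever }|w|=s.\tag{19}$$

*Step 4: two critical orbits.* We use a linking argument of the kind in [10]. Pin $i=i_1$ and leave all other rows free. By Lemma 8, w.h.p. this pattern does not disturb $i$. Let $Z$ be its minimizer and put $h_0=h(Z)$. Every point of $\mathcal K$ with $h<h_0$ has $u_i\ne0$.

By Lemma 4 and (11), the field $-\nabla h$ points strictly into $\mathcal K$ along its boundary. Its flow $\Psi_t$ therefore preserves $\mathcal K$. Suppose that $h$ has only one critical point in $\mathcal K$. This point is the minimizer, and its value is below $h_0$ by (19). Then $\|\nabla h\|_F$ is bounded away from zero on the compact set $\mathcal K\cap\{h\ge h_0\}$. Hence $\Psi_{t_0}(\mathcal K)\subset\{h<h_0\}$ for some finite $t_0$.

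Let $f_t(w)$ be row $i$ of $\Psi_t(Z(w))$, for $|w|\le s$. The map $f_0$ is the identity. By (19), no $f_t$ vanishes on the sphere $|w|=s$. But $f_{t_0}$ has no zero in the whole ball. This contradicts homotopy invariance of the Brouwer degree. So $h$ has at least two critical points in $\mathcal K$. By Step 1 of B.1, they give distinct critical orbits in $\mathcal D(C/\sqrt d)$.

*Step 5: many local minima in rank one.* For $\chi\in\{-1,1\}^m$, let $\mathcal C(\chi)$ impose $\chi_au_{i_a}\ge0$ for all $a\in[m]$ and leave the other rows free. Let $\mathcal C(\chi,a)$ be the same pattern with $i_a$ pinned. Call $\chi$ *good* if, for every $a$, the pattern $\mathcal C(\chi,a)$ does not disturb $i_a$.

By Lemma 8, the expected fraction of vectors $\chi$ that are not good, counted on $\mathcal E'$, is at most $m\zeta^{1/3}=o(1)$. So at least $2^{m-1}$ vectors are good w.h.p.

Let $\chi$ be good. Apply (19) to $Z^{\mathcal C(\chi,a)}$ with $w=\chi_as$. The resulting point is feasible for $\mathcal C(\chi)$, so

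$$h(Z^{\mathcal C(\chi)})<h(Z^{\mathcal C(\chi,a)})\qquad\text{for every }a .$$

Thus no sign constraint is active at $Z^{\mathcal C(\chi)}$. The ball constraint is inactive by Lemma 7. This point is therefore a local minimizer of $h$, and by Lemma 1 it is an aligned local minimizer of $F$. Different vectors $\chi$ give different aligned points, hence different orbits. Finally, $2^{m-1}\ge\exp(d^{\,\kappa d^2/5})$. ∎

### C.3 Proof of Theorem 4

Both conclusions depend only on the orbit. By Step 1 of B.1, we may take $\hat Z$ to minimize $h$ on $\mathcal B$.

*Step 1: some row diverges.* Fix $R>0$ and a large constant $L\ge1$. Set

$$D=\lceil Ld\rceil,\qquad\zeta=\max\{d^{-\gamma_0d^2/2},n^{-1/4}\}.$$

Condition (15) holds because $d=o(\log n)$. Fix a unit vector $\theta$, and let $\mathcal A$ consist of all $D$-element subsets of $\{j:\theta\cdot v_j^\circ\ge c_1\}$. By Lemmas 2 and 8, w.h.p. the hub $i=i_1$ exists and is not disturbed by the pattern that pins it alone.

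Let $Z$ be the minimizer for that pattern, and replace its row $u_i=0$ by $K^{-1}(\log L)\theta$. By (18) and the minimality of $\hat Z$,

$$h(\hat Z)\le h(Z)+L-c_1K^{-1}L\log L+o(1).$$

Conversely, suppose $\|\hat Z\|_{2\to\infty}\le R$. Setting $\hat u_i$ to zero then gives

$$h(Z)\le h(\hat Z)+1+LR^2+o(1).$$

These inequalities are incompatible when $c_1K^{-1}\log L>R^2+3$. Hence $\|\hat Z\|_{2\to\infty}\to\infty$ in probability.

*Step 2: consequences.* Let $k$ index the largest row. By Lemma 2, some $l$ on the opposite side has $\hat z_k\cdot\hat z_l\ge c_1|\hat z_k|$. This proves the entrywise claim.

At $\hat Z\cdot G$, the diagonal Hessian blocks are $G^{-1}H_iG^{-\top}$ for rows and $G^\top H_jG$ for columns. The norms of the blocks at $k$ and $l$ thus have product at least $\lambda_{\min}(H_k)\lambda_{\min}(H_l)$, whatever $G$ is. By (7), this product diverges. Both blocks are positive definite principal submatrices, so the largest Hessian eigenvalue diverges uniformly in $G$. ∎

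## Appendix D. Proofs of Technical Lemmas

### D.1 Proof of Lemma 1

Put $A_1=U^{*\top}U/n$ and $A_2=V^\top V^*/n$. Both are within $K\|Z-Z^*\|_F/\sqrt n$ of $\Sigma_n$. The point $Z\cdot G$ is aligned exactly when $A_1G-G^{-1}A_2=0$. The derivative of the left side at $G=I_r$ is $\Theta\mapsto A_1\Theta+\Theta A_2$, which is invertible when $(A_1,A_2)$ is near $(\Sigma,\Sigma)$.

The implicit function theorem gives a smooth solution $G(A_1,A_2)$, unique in a fixed neighborhood of $I_r$. It equals $I_r$ when $A_1=A_2$, and the bound on $G(Z)$ follows. If $Z$ and $Z\cdot G$ both lie in $\mathcal B(\epsilon)$, then $\|U(G-I_r)\|_F\le2\epsilon\sqrt n$, so $\|G-I_r\|\le C\epsilon$. Local uniqueness then shows that an orbit has at most one aligned point in $\mathcal B(\epsilon)$.

At a critical point of $h$, differentiate along $Z\cdot e^{t\Theta}$. Since $F$ is constant on this curve, $\langle A_1-A_2,A_1\Theta+\Theta A_2\rangle=0$ for all $\Theta$. Hence $A_1=A_2$. Finally, if $Z$ is an interior local minimizer of $h$ and $Z'$ is close to $Z$, then $F(Z')=h(Z'^\natural)\ge h(Z)=F(Z)$. ∎

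### D.2 Proof of Lemma 2

The set $\mathbb R^r$ is admissible, because $\nu$ is centered and gives no mass to hyperplanes through the origin. The same is true with $\mu$ in place of $\nu$. Consider the $1$-Lipschitz function

$$f(v)=\min\{1,(\theta\cdot v)_+,|\theta'\cdot v|,\operatorname{dist}(v,\Omega^c)\},$$

where the distance is Euclidean. Its $\nu$-integral is positive and continuous in $(\theta,\theta')$, so it is at least some $4c>0$.

Weak convergence is uniform over uniformly bounded $1$-Lipschitz functions. Hence $n^{-1}\sum_jf(v_j^*)\ge3c$, and $n^{-1}\sum_jf(v_j)\ge2c$ on $\mathcal B(c)$. Since $f\le1$, at least $cn$ columns have $f(v_j)\ge c$.

With $\Omega=\mathbb R^r$ we also have $\nu\{f\ge c\}\ge c$. Taking $\theta$ in the direction of $z$ gives $H_\nu(z)\succeq c^3I_r$ for all $z$. The argument for $\mu$ is the same, so $\underline\sigma>0$. ∎

### D.3 Proof of Lemma 3

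(a) By (2), w.h.p. all degrees are at most $\Lambda d+2\log n$. This gives the bound on $\max_ks_k=\max_k\rho_k$.

Let $s\ge1$ be an integer. If $s_k\ge s$, some self-avoiding path of length $j\ge0$ from $k$ ends at a vertex with at least $\Lambda de^{s+j-1}$ edges outside the path. Those edges are independent of the path. Using (2) and $e^{s+j-1}\ge e^{s-1}+j$,

$$\mathbb P(s_k\ge s)\le\sum_{j\ge0}(\Lambda d)^j\exp(-\Lambda de^{s+j-1})\le2\exp(-\Lambda de^{s-1}).$$

Therefore

$$\mathbb E\big[\omega_k^2\,1\{k\in W\}\big]\le2\sum_{s\ge1}\exp\{6M^2(1+s)^2-\Lambda de^{s-1}\}\le Ce^{-2d}.$$

Markov's inequality completes (a).

(b) Consider a graph on $N$ vertices with independent edges of probabilities $p_{kl}$ and adjacency matrix $\mathbf A$. Put $d_0=N\max p_{kl}$. Theorem 2.1 of [6] states that the following holds with probability at least $1-1/N$. For any set of at most $10N/d_0$ vertices, reduce the weights of their edges arbitrarily. If the resulting matrix $\mathbf A'$ has maximum degree $d'$, then

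$$\|\mathbf A'-\mathbb E\mathbf A\|\le C(\sqrt{d_0}+\sqrt{d'}).$$

Apply this to our bipartite graph, for which $N=2n$, $d_0\asymp d$ and $|W|\le ne^{-d}$.

(c) Let $d_1$ be the largest expected degree. Suppose that $d_1$ is bounded below, $d_1=o(\log N)$, and $\max p_{kl}\le N^{-1+o(1)}$. Corollary 1.3 of [1] states that, for each fixed $\varepsilon>0$, w.h.p.

$$\|\mathbf A-\mathbb E\mathbf A\|\le(1+\varepsilon)\sqrt{\frac{\log N}{\log((\log N)/d_1)}}+C\sqrt{d_0}.$$

If $d\le\sqrt{\log n}$, the right side is at most $(1+\varepsilon+o(1))\ell_n+C\sqrt d$. This proves (c) for small $\varepsilon$. If $d>\sqrt{\log n}$, then $d^2\log d\gg\log n$, so (2) gives $\max_kD_k=o(d^2)$ w.h.p. Part (b) with $T=\emptyset$ then gives $\|Y-P\|=o(d)$. ∎

### D.4 Proof of Lemma 4

Write $z_k=x\theta$ with $|\theta|=1$. The hypothesis and (3) give $x\ge M/2$, $s_k\le2x/M$, and $|z_l|\le4x$ for $l\in N(k)$. For $t<0$ we have $t\varphi'(xt)\ge te^{xt}\ge-1$. Also $|\nabla_kp|\le1$. Lemma 2 therefore yields

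$$\theta\cdot\nabla_kf\ge\tfrac12c_1^2\min\{e^{c_1x},n/d\}-2-8\Lambda xe^{s_k}.$$

Choose $M\ge\max\{4K,4/c_1\}$ so large that $\frac12c_1^2e^{c_1x}\ge3+8\Lambda xe^{c_1x/2}$ for all $x\ge M/2$. The right side is then at least $1$ when the minimum equals $e^{c_1x}$. It is also at least $1$ when the minimum equals $n/d$, because $n/d\ge n^{2/3}$, $x\le K+\sqrt n$ and $e^{s_k}\le\log n$.

For the last claim, suppose $\|Z\|_R\ge1/2$ and apply the inequality at a vertex attaining $\|Z\|_R$. ∎

### D.5 Proof of Lemma 5

*Step 1: diagonal blocks.* On $\mathcal K(\epsilon)$, all inner products are $O((\log\log n)^2)$, so $\varphi''(x)\ge e^x/2$ at these values. Lemma 2 gives (7). Hence $H_k\succeq\underline\sigma I_r$ once $|z_k|$ exceeds a constant.

For bounded $z_k$, discard from $H_k$ the positive semidefinite terms with $|z_l-z_l^*|>\sqrt\epsilon$. There are at most $\epsilon n$ of them. The remaining sum is within $C\sqrt\epsilon+o(1)$ of $H_\nu(z_k)$ or $H_\mu(z_k)$. For small $\epsilon$, we conclude that $H_k\succeq(\underline\sigma-\gamma/2)I_r$ for all $k$.

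*Step 2: separating $S$.* Write $x_{ij}=u_i\cdot v_j$, and let $\xi_k,a_i,b_j$ be the rows of $\Xi,A,B$. Then

$$\nabla^2\bar h[\Xi,\Xi]=\sum_k\xi_k^\top H_k\xi_k+\frac2n\sum_{i,j}a_i^\top\Phi_{ij}b_j+\frac1n\|U^{*\top}A-B^\top V^*\|_F^2,\tag{20}$$

where

$$\Phi_{ij}=\varphi''(x_{ij})v_ju_i^\top+\{\varphi'(x_{ij})-\varphi'(x_{ij}^*)\}I_r.$$

By (5), $\|\Phi_{ij}\|_F\le C\omega_i\omega_j$. By (4), the block matrix $\Phi/n$ has Frobenius norm $O(1)$, and its part with an index in $S$ has Frobenius norm $o(1)$. Since $|S|=o(n)$, removing $\Xi_S$ changes the last term of (20) by $o(1)\|\Xi\|_F^2$. Thus

$$\nabla^2\bar h[\Xi,\Xi]\ge(\underline\sigma-\gamma/2)\|\Xi_S\|_F^2+\nabla^2\bar h[\Xi_{S^c},\Xi_{S^c}]-o(1)\|\Xi\|_F^2 .$$

*Step 3: directions supported outside $S$.* The first two terms of (20) equal

$$\frac1n\sum_{i,j}\varphi''(x_{ij})(a_i\cdot v_j+u_i\cdot b_j)^2+\frac2n\sum_{i,j}\{\varphi'(x_{ij})-\varphi'(x_{ij}^*)\}\,a_i\cdot b_j .$$

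Pairs that meet $S$ contribute nonnegatively to the first sum and nothing to the second, so we discard them. For the remaining pairs, $|x_{ij}|\le4M^2$ and $\varphi''(x_{ij})\ge\alpha:=e^{-4M^2}/2$. By Cauchy–Schwarz, the second sum is at least $-C\epsilon\|\Xi\|_F^2$.

Setting the rows of $Z$ in $S$ to zero gives a point of $\mathcal B(2\epsilon)$. The first sum is therefore at least $\frac\alpha n\|AV^{*\top}+U^*B^\top\|_F^2-C\epsilon\|\Xi\|_F^2$. As in [2], the cross terms cancel in the following sum:

$$\|AV^{*\top}+U^*B^\top\|_F^2+\|U^{*\top}A-B^\top V^*\|_F^2\ge\|AV^{*\top}\|_F^2+\|U^*B^\top\|_F^2\ge n\lambda_{\min}(\Sigma_n)\|\Xi\|_F^2 .$$

For small $\epsilon$, this proves (6) with $c_2=\min\{\alpha\sigma_{\min},\underline\sigma\}/2$.

*Step 4: smoothness.* In $H_k$ and in the first sum of $\nabla_kF$, the indices $l\notin W$ contribute at most $Ce^{4MR_k}$. The indices $l\in W$ contribute at most $C\omega_ke^{-d}$. The terms involving $Y$ or $P$ are $O((\log n)^2)$ by (3), and $\|\Phi/n\|=O(1)$. Since $R_k\le M(1+\log\log n)$, (8) follows. ∎

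### D.6 Proof of Lemma 6

Let $g=h-\bar h$, and split $Y-P=(Y^{-W}-P)+(Y-Y^{-W})$. For any $Z'\in\mathcal K$, Lemma 3 together with (3) and (5) gives

$$|\langle\nabla g(Z'),E\rangle|\le C\sqrt{n/d}\,\|E\|_F+C\sum_{k\in W}\omega_k\le\tfrac{c_2}8\|E\|_F^2+Cn/d .$$

Integrating along the segment from $Z^*$ to $Z$ gives the same bound for $|g(Z)-g(Z^*)|$. Strong convexity of $\bar h$ gives

$$\tfrac{c_2}2\|E\|_F^2\le\bar h(Z)-\bar h(Z^*)\le\langle\nabla\bar h(Z),E\rangle-\tfrac{c_2}2\|E\|_F^2 .$$

These estimates prove (10) and the lower bound in (9). For the upper bound, (5) and (20) show that, along the segment,

$$\nabla^2\bar h[E,E]\le C\|E\|_F^2+C\sum_{k\in W}\omega_k\le C\|E\|_F^2+Cn/d .$$

Taylor's formula at $Z^*$ completes (9). Combining (10) with the lower bound in (9) gives (11). ∎
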